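# Tractability and Consistency of Adversarial Surrogate Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The surrogate losses known to be $\mathscr H$-consistent for adversarially robust neural networks contain a supremum over perturbations, which is itself intractable. In applications it is replaced by an attack, a relaxation or random noise. Can any such replacement keep the guarantee? Assuming the hardness of noisy 3-XOR, we prove that no bounded loss that can be evaluated in polynomial time admits a polynomial $\mathscr H$-consistency bound for one-layer ReLU networks. This holds with unlimited time for optimization, an arbitrary parameter space and an arbitrary predictor. It holds even if the predictor is attacked at a radius $d^{c}$ times smaller than its competitors, where $d$ is the dimension and $c>0$ is a constant. For networks of arbitrary depth, assuming indistinguishability obfuscation and injective pseudorandom generators, we determine the exponent: for $\ell_p$ perturbations, the best radius ratio that an efficient surrogate can guarantee is $d^{\max\{1/2,1/p\}\pm o(1)}$. It is attained by the $\rho$-margin loss of a smoothed network.

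**Keywords:** Adversarial Robustness, Surrogate Losses, Consistency, Computational Indistinguishability.

## 1. Introduction

Adversarial robustness requires a classifier to be correct on a whole ball around each input. The resulting loss is intractable in two ways. Like the standard $0/1$ loss, it is hard to minimize. For neural networks it is also hard to evaluate, even on a single example. A useful surrogate must at least remove the second difficulty, and its near-minimizers must be nearly optimal for the adversarial loss.

Awasthi, Frank, Mao, Mohri and Zhong (2021) asked which surrogates have such a guarantee relative to a hypothesis set $\mathscr H$. Building on Bao et al. (2020), they studied linear models, generalized linear models and one-layer ReLU networks. For the first two families the adversarial loss has a closed form, and they analyze surrogates with no supremum. For networks, they prove $\mathscr H$-consistency of the *supremum-based* $\rho$-margin loss under a realizability assumption. Later work gave quantitative $\mathscr H$-consistency bounds and smoother losses (Awasthi et al., 2022, 2023), but kept an exact supremum. The losses that are actually trained replace it with an attack (Madry et al., 2018), a convex relaxation (Wong and Kolter, 2018) or noise (Cohen et al., 2019).

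We ask whether *any* efficiently computable loss is $\mathscr H$-consistent for networks. The NP-hardness of finding adversarial examples does not settle this. A surrogate need not approximate the adversarial loss of every network. It could favor networks that are easy to verify, use a much larger model, learn an attacker along with the classifier, or repair the classifier at prediction time. Our results rule out all of these possibilities.

In Section 3, we prove two negative results. The first concerns the one-layer networks of Awasthi et al. (2021). For every efficient surrogate, there is a distribution on which a small network has adversarial risk $o(1)$ at radius $d^c\gamma$, while a near-minimizer of the surrogate has adversarial risk $1/2-o(1)$ at radius $\gamma$. The second concerns deep networks, where the ratio grows to $d^{\max\{1/2,1/p\}-\epsilon}$ and the distribution is exactly realizable.

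In Section 4, we show that this exponent is optimal, using a variant of randomized smoothing.

Related work is discussed in Appendix A, and the proofs are in Appendix B. Section 2 fixes the model and the assumptions.

## 2. Preliminaries

Fix $p\in[1,\infty]$ and let $\kappa=\max\{1/2,1/p\}$. All asymptotics are in the dimension $d$. Inputs lie in $\mathscr X=\{\mathbf x\in\mathbb Z^d:\|\mathbf x\|_\infty\le 2^b\}$, with $b\le\mathrm{poly}(d)$, and labels lie in $\{-1,+1\}$. Rescaling places $\mathscr X$ in the unit ball and changes no ratio of radii. Perturbations are arbitrary real vectors. For $f\colon\mathbb R^d\to\mathbb R$, the adversarial loss is
$$\ell_\gamma(f,\mathbf x,y)=\sup_{\|\mathbf x'-\mathbf x\|_p\le\gamma}\mathbb 1_{yf(\mathbf x')\le0}.$$
We write $\mathcal R_\gamma(f)$ for its expectation under a distribution $P$, and $\mathcal R^*_{\gamma,\mathscr H}=\inf_{f\in\mathscr H}\mathcal R_\gamma(f)$.

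We consider two sets of networks, each with rational weights and descriptions of at most $s\le\mathrm{poly}(d)$ bits:

- one-layer ReLU networks $\mathscr H_{\rm NN}$, of the form $\mathbf x\mapsto\sum_ju_j(\mathbf w_j\cdot\mathbf x)_+$;
- ReLU networks $\mathscr H_{\rm deep}$, with biases and of any depth.

Norm constraints on $\mathbf u$ and $\mathbf w_j$ can be met by positive scaling, which does not affect $\ell_\gamma$.

**Definition 1 (Efficient surrogate).** A *surrogate* consists of a set $\Theta$, a loss $L(\theta,\mathbf x,y)\in[0,1]$, and a predictor $f_\theta\colon\mathbb R^d\to\mathbb R$ for each $\theta\in\Theta$. It has *cost* $t$ if, for every $\theta$, the value $L(\theta,\mathbf x,y)$ is the acceptance probability of a randomized Boolean circuit of size $t$ on input $(\mathbf x,y)$. A sequence of surrogates, one for each $d$, is *efficient* if its cost is polynomial in $d$.

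The circuit may depend on $\theta$ in any way, and nothing is assumed about $\Theta$ or $f_\theta$. A circuit that outputs a number in $[0,1]$ fits the definition, by comparing that number with a uniform one. Losses of polynomial range fit after rescaling. Thus, the definition covers bounded losses built from polynomially many attack steps, certified upper bounds, gradient penalties and noise augmentation. We write $\mathcal R_L(\theta)$ for the expected loss and $\mathcal R_L^*=\inf_\theta\mathcal R_L(\theta)$.

**Definition 2 (Polynomial $\mathscr H$-consistency bound).** Let $\gamma\le\Gamma$. A surrogate admits a *polynomial $\mathscr H$-consistency bound at radii $(\gamma,\Gamma)$* if there is a constant $C$ such that, for all large $d$, all $P$ and all $\theta$,
$$\mathcal R_L(\theta)-\mathcal R_L^*\le d^{-C}\implies\mathcal R_\gamma(f_\theta)\le\mathcal R^*_{\Gamma,\mathscr H}+\tfrac13 .$$

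The usual setting is $\Gamma=\gamma$. Taking $\Gamma>\gamma$, as in the tolerant learning of Ashtiani et al. (2023), weakens the requirement. Any linear or square-root bound between the two excess risks, with polynomial constants, implies Definition 2. Inverse-polynomial accuracy is also the accuracy to which a bounded risk can in general be estimated from polynomially many examples.

**Hardness assumptions.** Some assumption is necessary: if $\mathrm{NP}\subseteq\mathrm{P/poly}$, then $\ell_\gamma$ is itself an efficient surrogate for $p\in\{1,2,\infty\}$. The *advantage* of a circuit between two distributions is the absolute difference of its acceptance probabilities. A quantity is *negligible* if it vanishes faster than every inverse polynomial.

For $\omega\in\{\pm1\}^n$, a *noisy $r$-parity of bias $\alpha$* consists of a uniform tuple of distinct indices $(j_1,\dots,j_r)$ and the bit $\omega_{j_1}\cdots\omega_{j_r}$ multiplied by an independent sign of mean $\alpha$. A *null* parity has an independent uniform bit instead.

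**Assumption A (Noisy 3-XOR).** There are constants $\alpha,\beta\in(0,1)$ such that polynomial-size circuits have advantage $o(1)$ between $\lfloor n^{1+\beta}\rfloor$ independent noisy 3-parities of bias $\alpha$ of a uniform $\omega$, and as many null parities.

This is the sparse noisy parity assumption, with only $o(1)$ security required (see Feige, 2002; Alekhnovich, 2003; Applebaum et al., 2010).

**Assumption B (Obfuscation).** The following objects exist, with advantage negligible in $\lambda$ against polynomial-size circuits.

1. An injective pseudorandom generator $G\colon\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$.
2. A randomized polynomial-time algorithm $\mathcal O$ that maps $1^\lambda$ and a circuit to an equivalent circuit, such that the obfuscations of two equivalent circuits of the same polynomial size are indistinguishable.

The first follows from one-way permutations. For a construction of the second, see Jain et al. (2021).

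## 3. Negative Results

### 3.1 Ambiguous families

Both results use distributions that look alike to every efficient loss but have no common robust classifier.

**Definition 3 (Ambiguous family).** Distributions $P_1,\dots,P_K$ are *$(t,\varepsilon)$-ambiguous at radius $\gamma$* if

1. there is a distribution $P_0$ such that circuits of size $t$ have advantage at most $\varepsilon$ between $P_0$ and each $P_k$; and
2. every $f\colon\mathbb R^d\to\mathbb R$ has $\mathcal R_\gamma(f)\ge\frac12-o(1)$ under the mixture $\frac1K\sum_{k=1}^KP_k$.

**Lemma 4.** *Given such a family with $\varepsilon>0$ and a surrogate of cost $t$, there are $\theta$ and $k$ such that, under $P_k$, we have $\mathcal R_L(\theta)-\mathcal R_L^*\le3\varepsilon$ and $\mathcal R_\gamma(f_\theta)\ge\frac12-o(1)$.*

*Proof.* For each parameter, the surrogate risks under $P_0$ and $P_k$ differ by at most $\varepsilon$. Hence any $\theta$ that is $\varepsilon$-optimal under $P_0$ is $3\varepsilon$-optimal under every $P_k$. Condition 2 supplies $k$. ∎

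The same argument applies to any training procedure that sees the distribution only through expectations of cost-$t$ functions, each known to within $\varepsilon$. However many it requests, all can be answered using $P_0$.

We will verify condition 2 as follows. Suppose that the mixture is the law of $(X^y,y)$, where $y$ is uniform and independent of a pair $(X^+,X^-)$, and that
$$\Pr\big[\|X^+-X^-\|_p\le2\gamma\big]=1-o(1).\tag{1}$$
On this event the midpoint lies in both balls, so any $f$ has loss $1$ on at least one of the two examples.

### 3.2 One-layer networks

**Theorem 5.** *Under Assumption A, there are a constant $c>0$, a polynomial size bound $s$, a precision $b=O(\log d)$ and radii with $\Gamma/\gamma\ge d^c$ for which the following holds. For every efficient surrogate, every constant $C$ and all large $d$, there are $P$ and $\theta$ with*
$$\mathcal R^*_{\Gamma,\mathscr H_{\rm NN}}=o(1),\qquad\mathcal R_L(\theta)-\mathcal R_L^*\le d^{-C},\qquad\mathcal R_\gamma(f_\theta)\ge\tfrac12-o(1).$$
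*If $d^{-C}$ is replaced by $o(1)$, one can take $\mathcal R^*_{\Gamma,\mathscr H_{\rm NN}}=0$.*

In particular, no efficient surrogate admits a polynomial $\mathscr H_{\rm NN}$-consistency bound, either at radii $(\gamma,\gamma)$ or at radii $(\gamma,d^c\gamma)$.

The proof is in Appendix B.1. Hiding an adversarial example from one network is not enough, since the surrogate may output a different predictor. We need two nearby points with opposite labels, *each hidden from the other*, and a classifier that appears robust at both up to a radius far larger than their distance.

We obtain this from a polynomial of degree eight that takes the values $+1$ and $-1$ at the two points. When expanded around either point, it depends on the direction to the other only through terms of degree at least four. Each example carries a noisy encoding of this polynomial. The noise averages out uniformly over all perturbations, yet it makes those terms pseudorandom. Two companion polynomials have the same appearance but constant sign, and they provide the truly robust networks.

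### 3.3 Deep networks

**Theorem 6.** *Under Assumption B, for every $\epsilon>0$ there are polynomials $s,b$ and radii with $\Gamma/\gamma\ge d^{\kappa-\epsilon}$ for which the following holds. For every efficient surrogate, every constant $C$ and all large $d$, there are $P$ and $\theta$ with*
$$\mathcal R^*_{\Gamma,\mathscr H_{\rm deep}}=0,\qquad\mathcal R_L(\theta)-\mathcal R_L^*\le d^{-C},\qquad\mathcal R_\gamma(f_\theta)\ge\tfrac12-o(1).$$

The proof is in Appendix B.2. Each example now carries an obfuscated program that separates the two points. The difficulty is that $\mathcal O$ only hides differences between equivalent programs. We therefore take the difference of the two points to be a codeword of a list-recoverable code. Seen from either point, any perturbation that flips the program's label reveals this codeword. The program can then be rewritten so that it stores only a pseudorandom image of the codeword.

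## 4. Positive Results

Let $\phi_\rho(u)=\min\{1,\max\{0,1-u/\rho\}\}$ be the $\rho$-margin loss. The next result adapts randomized smoothing (Lecuyer et al., 2019; Cohen et al., 2019) to our setting. It is proved in Appendix B.3.

**Theorem 7.** *Let $\mathscr H$ be $\mathscr H_{\rm NN}$ or $\mathscr H_{\rm deep}$, let $2^{-b}\le\gamma\le2^b$, and let $\Gamma=56d^\kappa\gamma$. There are predictors $f_h$, $h\in\mathscr H$, computable on $\mathscr X$ by polynomial-size circuits, such that $L(h,\mathbf x,y)=\phi_{1/2}\big(yf_h(\mathbf x)-\frac12\big)$ is efficient and, for all $P$ and $h$,*
$$\mathcal R_\gamma(f_h)-\mathcal R^*_{\Gamma,\mathscr H}\le\mathcal R_L(h)-\mathcal R_L^*.$$

Combining Theorems 6 and 7 gives the following.

**Corollary 8.** *Under Assumption B, the least $a$ such that efficient surrogates admit polynomial $\mathscr H_{\rm deep}$-consistency bounds with $\Gamma/\gamma=O(d^a)$, for all polynomial $s,b$ and all $2^{-b}\le\gamma\le 2^b$, is $a=\max\{1/2,1/p\}$.*

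## 5. Conclusion

Under standard assumptions, the intractable supremum in consistent adversarial surrogates cannot be removed, already for one hidden layer. Optimization time, model size and computation at prediction time cannot substitute for it. For deep networks, no efficient surrogate improves on the radius exponent of smoothing.

These are worst-case statements about polynomial bounds on population risks. They do not exclude guarantees for restricted distributions, or guarantees with exponential constants. Two questions remain open: the optimal exponent for one-layer networks, and whether Theorem 6 holds with $O(\log d)$ bits per coordinate.

## References

- M. Alekhnovich. More on average case vs approximation complexity. FOCS, 2003.
- B. Applebaum, B. Barak, A. Wigderson. Public-key cryptography from different assumptions. STOC, 2010.
- H. Ashtiani, V. Pathak, R. Urner. Adversarially robust learning with tolerance. ALT, 2023.
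- P. Awasthi, A. Dutta, A. Vijayaraghavan. On robustness to adversarial examples and polynomial optimization. NeurIPS, 2019.
- P. Awasthi, N. Frank, A. Mao, M. Mohri, Y. Zhong. Calibration and consistency of adversarial surrogate losses. arXiv:2104.09658, 2021.
- P. Awasthi, A. Mao, M. Mohri, Y. Zhong. H-consistency bounds for surrogate loss minimizers. ICML, 2022.
- P. Awasthi, A. Mao, M. Mohri, Y. Zhong. Theoretically grounded loss functions and algorithms for adversarial robustness. AISTATS, 2023.
- H. Bao, C. Scott, M. Sugiyama. Calibrated surrogate losses for adversarially robust classification. COLT, 2020.
- S. Bubeck, Y. T. Lee, E. Price, I. Razenshteyn. Adversarial examples from computational constraints. ICML, 2019.
- J. Cohen, E. Rosenfeld, Z. Kolter. Certified adversarial robustness via randomized smoothing. ICML, 2019.
- A. Degwekar, P. Nakkiran, V. Vaikuntanathan. Computational limitations in robust classification and win-win results. COLT, 2019.
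- U. Feige. Relations between average case complexity and approximation complexity. STOC, 2002.
- V. Feldman, W. Perkins, S. Vempala. On the complexity of random satisfiability problems with planted solutions. STOC, 2015.
- N. Frank, J. Niles-Weed. The adversarial consistency of surrogate risks for binary classification. NeurIPS, 2023.
- S. Garg, S. Jha, S. Mahloujifar, M. Mahmoody. Adversarially robust learning could leverage computational hardness. ALT, 2020.
- S. Goldwasser, M. Kim, V. Vaikuntanathan, O. Zamir. Planting undetectable backdoors in machine learning models. FOCS, 2022.
- V. Guruswami, C. Umans, S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. JACM, 2009.
- R. Impagliazzo. Hard-core distributions for somewhat hard problems. FOCS, 1995.
- A. Jain, H. Lin, A. Sahai. Indistinguishability obfuscation from well-founded assumptions. STOC, 2021.
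- A. Kumar, A. Levine, T. Goldstein, S. Feizi. Curse of dimensionality on randomized smoothing for certifiable robustness. ICML, 2020.
- J. Lange, C. Marcussen, A. Vasilyan. Geometrically constrained learning I: agnostically learning adversarially robust classifiers. arXiv:2611.27852, 2026.
- M. Lecuyer, V. Atlidakis, R. Geambasu, D. Hsu, S. Jana. Certified robustness to adversarial examples with differential privacy. IEEE S&P, 2019.
- J. Lu, Z. Shen, H. Yang, S. Zhang. Deep network approximation for smooth functions. SIAM J. Math. Anal., 2021.
- A. Madry, A. Makelov, L. Schmidt, D. Tsipras, A. Vladu. Towards deep learning models resistant to adversarial attacks. ICLR, 2018.
- S. Marro, M. Lombardi. Computational asymmetries in robust classification. ICML, 2023.
- U. Maurer, S. Tessaro. A hardcore lemma for computational indistinguishability. TCC, 2010.
- L. Meunier, R. Ettedgui, R. Pinot, Y. Chevaleyre, J. Atif. Towards consistency in adversarial classification. NeurIPS, 2022.
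- O. Montasser, S. Hanneke, N. Srebro. Adversarially robust learning with unknown perturbation sets. COLT, 2021.
- F. Parvaresh, A. Vardy. Correcting errors beyond the Guruswami–Sudan radius in polynomial time. FOCS, 2005.
- A. Sahai, B. Waters. How to use indistinguishability obfuscation: deniable encryption, and more. STOC, 2014.
- E. Wong, Z. Kolter. Provable defenses against adversarial examples via the convex outer adversarial polytope. ICML, 2018.
- G. Yang, T. Duan, J. E. Hu, H. Salman, I. Razenshteyn, J. Li. Randomized smoothing of all shapes and sizes. ICML, 2020.

## Appendix A. Related Work

Earlier negative results on adversarial surrogates restrict the shape of the loss, for example to convex or continuous margin losses (Bao et al., 2020; Awasthi et al., 2021; Meunier et al., 2022). Frank and Niles-Weed (2023) characterize the consistent supremum-based losses over all measurable functions. We restrict only the range and the cost of evaluation. The bounds of Awasthi et al. (2022) contain an additional minimizability gap. Our theorems are compatible with such bounds, and imply that for an efficient loss this gap cannot always be small.

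Bubeck et al. (2019), Degwekar et al. (2019), Awasthi et al. (2019) and Marro and Lombardi (2023) show that robust classifiers can be hard to *find*. Such results do not by themselves exclude an efficient consistent loss: the standard $0/1$ loss is hard to minimize and trivial to evaluate. Positive results are known given a perfect attack oracle (Montasser et al., 2021) or under assumptions on the marginal distribution (Lange et al., 2026).

The closest constructions are those of Garg et al. (2020) and Goldwasser et al. (2022), which give classifiers whose adversarial examples are hard to find or to detect. We borrow from Garg et al. the idea of placing a fresh cryptographic object in each example. Their conclusions concern particular classifiers or polynomial-time learners. An ambiguous family defeats every classifier, although each of its members has a small robust network.

Kumar et al. (2020) and Yang et al. (2020) prove dimension-dependent limits for randomized smoothing. Theorem 6 applies to every efficient surrogate, whether or not it certifies anything.

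## Appendix B. Deferred Proofs

### B.1 Proof of Theorem 5

We first prove two lemmas. The first is a form of the hard-core lemma for indistinguishability (Impagliazzo, 1995; Maurer and Tessaro, 2010).

**Lemma 9.** *Let $P,P_0$ be distributions on $Z\subseteq\{0,1\}^N$, let $t\ge N$, and let $\eta\in(0,1)$. There is $t'=\mathrm{poly}(t,1/\eta)$ with the following property. If circuits of size $t'$ have advantage at most $\delta$ between $P$ and $P_0$, then there is $P'$ within total variation $\delta$ of $P$ such that circuits of size $t$ have advantage at most $\eta$ between $P'$ and $P_0$.*

*Proof.* Suppose not. Let $\mathcal F$ consist of the functions computed by circuits of size $t$ and their complements. By the minimax theorem, some $\bar g\in\operatorname{conv}\mathcal F$ satisfies $\mathbb E_{P'}\bar g-\mathbb E_{P_0}\bar g>\eta$ for every $P'$ within distance $\delta$ of $P$. By Hoeffding's inequality and a union bound, an average $g$ of $O(N/\eta^2)$ members of $\mathcal F$ is within $\eta/2$ of $\bar g$ on $Z$. Thus $\mathbb E_{P'}g>\mathbb E_{P_0}g$ for every such $P'$.

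Now form $P'$ by moving the mass $\delta$ of $P$ on which $g$ is largest to a minimizer of $g$. Each event $\{g>v\}$ is decided by a circuit of size $t'$. Hence, for all $v\ge\min g$,
$$P'(g>v)=\max\{P(g>v)-\delta,0\}\le P_0(g>v).$$
This gives $\mathbb E_{P'}g\le\mathbb E_{P_0}g$, a contradiction. ∎

The second lemma is the usual cancellation of a shared variable between two equations.

**Lemma 10.** *Let $N=\lfloor n^{1+\beta}\rfloor$ and $n\log^2n\le R=o(N)$. Given $N$ noisy 3-parities of bias $\alpha$ and arities $r_1,\dots,r_R\in\{4,\dots,8\}$, one can produce in polynomial time independent noisy $r_i$-parities of the same vector, of bias $\alpha^{r_i-2}$, up to total variation $o(1)$. Null inputs give null outputs, with the same error.*

*Proof.* Use half of the input as a starting queue. Sort the rest into $n$ queues by first index. Suppose for now that all queues are infinite.

An *attempt* at arity $r$ takes the next starting parity and repeats the following step $r-3$ times: take the next parity in the queue of the current last index, multiply the bits, and replace that index by the two new ones. The attempt is aborted as soon as a new index has already appeared in it.

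Attempts use fresh parities, and each succeeds with probability $1-O(1/n)$. By symmetry, a successful attempt gives a uniform tuple of distinct indices. Its noise is a product of $r-2$ independent signs, and in the null case its bit is uniform.

With probability $1-o(1)$, at most $2R$ attempts are needed. Each uses a given queue at most once, with probability at most $5/n$. By Chernoff bounds, with probability $1-o(1)$ each of the $n$ queues is used at most $20R/n$ times and contains at least $N/(4n)$ parities. So no queue runs out. ∎

We turn to the construction. Let $n=\lfloor d^{1/9}\rfloor$ and set
$$Q=\lfloor n^{\beta/20}\rfloor,\quad\tau=\frac{2\pi}Q,\quad M=Qn^2,\quad K=\lceil\log n\rceil,\quad m=\lceil n^{1+0.9\beta}\rceil,$$
$$\gamma=\frac{n^{1/p}}2,\qquad\Gamma=\frac{n^{1/p}}{4\tau}.$$
Then $\Gamma/\gamma=Q/(4\pi)\ge d^{\beta/200}$ for large $d$.

**Step 1: three polynomials.** Draw $\mathbf x^+\in\{0,\dots,M-1\}^n$ and $\omega\in\{\pm1\}^n$ uniformly, and let $\mathbf x^-=\mathbf x^++\omega\bmod M$. For each sign $y$, the point $\mathbf x^y$ is uniform and independent of $\omega$. Define the following functions of $\mathbf z\in\mathbb R^n$:
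$$e^y_j=\cos\big(\tau(z_j-x^y_j)\big),\qquad a^y_j=y\,\omega_j\,\frac{\sin\big(\tau(z_j-x^y_j)\big)}{\sin\tau}.$$
Let $\varrho=\cos\tau$. Since $\tau M\in2\pi\mathbb Z$, the addition formula for the sine gives
$$e_j^y=a_j^{-y}+\varrho\,a_j^y.\tag{2}$$

Fix a tuple $J=(j_1,\dots,j_8)$. For $S\subseteq[8]$, write $a^y_S=\prod_{i\in S}a^y_{j_i}$, and define $e^y_S$ likewise. Let
$$U_J^y=\sum_{|S|\le3}\varrho^{|S|}a_S^y\,a_{S^c}^{-y},\qquad V_J=\sum_{|S|=4}a_S^+\,a_{S^c}^-.$$
A *type* is a pair $\sigma=(\sigma^+,\sigma^-)\in\{(1,-1),(1,1),(-1,-1)\}$. With an absolute constant $\Lambda$ chosen below, set
$$F_J^\sigma=\sigma^+U_J^++\sigma^-U_J^-+\Lambda\frac{\sigma^++\sigma^-}2V_J.$$

These polynomials have two properties. First, for each type and *each* sign $y$,
$$F_J^\sigma=\sigma^ye_{[8]}^y+\sum_{|S|\ge4}\lambda_S\,a_S^y\,e_{S^c}^y,\tag{3}$$
where the coefficients $\lambda_S=O(1)$ depend only on $S,\sigma,y,\varrho$. To see this, expand $e^y_{[8]}$ using (2). The terms with at most three factors $a^y$ sum to $U_J^y$. Every term of $U_J^{-y}$ and of $V_J$ has at least four such factors. Hence so does every term of $F_J^\sigma-\sigma^ye^y_{[8]}$. Substituting $a^{-y}_j=e^y_j-\varrho a^y_j$ gives (3).

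Second, let $J$ be a uniform tuple of distinct indices. For either sign $y$,
$$\|\mathbf z-\mathbf x^y\|_p\le2\Gamma\implies y\,\mathbb E_JF_J^{(y,y)}(\mathbf z)\ge2^{-17}-o(1).\tag{4}$$
Indeed, $yF_J^{(y,y)}=F_J^{(1,1)}$. Let $u=\frac1n\sum_ja_j^+$ and $v=\frac1n\sum_ja_j^-$. Drawing the indices independently changes the expectation by $O(Q^8/n)=o(1)$, and turns it into
$$u^8+v^8+\sum_{i=1}^3\binom8i\varrho^i\big(u^iv^{8-i}+v^iu^{8-i}\big)+70\Lambda u^4v^4.$$
For $1\le i\le3$ and any $\eta>0$, Young's inequality gives
$$|u^iv^{8-i}|=(v^8)^{1-i/4}(u^4v^4)^{i/4}\le\eta v^8+C_\eta u^4v^4,$$
and symmetrically in $u,v$. So for a large absolute constant $\Lambda$, the expectation with independent indices is at least $(u^8+v^8)/2$. Moreover,
$$\frac1n\sum_je_j^y\ge1-\frac{\tau\|\mathbf z-\mathbf x^y\|_1}n\ge1-\frac{\tau\|\mathbf z-\mathbf x^y\|_p}{n^{1/p}}\ge\frac12.$$
By (2), this forces $\max\{|u|,|v|\}\ge1/4$, which proves (4).

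**Step 2: noisy tables.** Let $\varphi_{j,0}=\cos(\tau z_j)$ and $\varphi_{j,1}=\sin(\tau z_j)$. For a tuple $J$ of distinct indices and $r\in\{0,1\}^8$, let $\varphi_{J,r}=\prod_i\varphi_{j_i,r_i}$. Expanding each factor gives
$$F_J^\sigma=\sum_r\widehat F_J^\sigma(r)\,\varphi_{J,r},\qquad|\widehat F_J^\sigma(r)|=O(Q^8).$$
Let $W=C_1Q^8$, where $C_1$ is a large constant depending only on $\alpha$.

A *record* of type $\sigma$ is a uniform pair $(J,r)$ together with a sign of conditional mean $\widehat F_J^\sigma(r)/W$. A *table* $T$ of type $\sigma$ is built from $m$ independent records: $T(J,r)$ is the sum of the signs of the records with index $(J,r)$. It has at most $(2n)^8$ entries. Its score is
$$g(T,\mathbf z)=\frac{2^8W}m\sum_{J,r}T(J,r)\,\varphi_{J,r}(\mathbf z).$$

Given $\mathbf x^+$ and $\omega$, the score has mean $\mathbb E_JF_J^\sigma(\mathbf z)$. Its deviation from the mean is affine in each of the $2n$ variables $\varphi_{j,i}\in[-1,1]$, so it is largest at one of the $4^n$ vertices. Since $m/W^2=\Omega(n^{1+0.1\beta})$, Hoeffding's inequality shows that, with probability at least $1-2^{-n}$,
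$$\sup_{\mathbf z}\big|g(T,\mathbf z)-\mathbb E_JF_J^\sigma(\mathbf z)\big|\le2^{-19}.\tag{5}$$

**Step 3: the distributions.** Given distinct $k^+,k^-\in[K]$, draw tables $T_1,\dots,T_K$, independently given $\mathbf x^+$ and $\omega$. Table $k^+$ has type $(1,1)$, table $k^-$ has type $(-1,-1)$, and the others have type $(1,-1)$. Let $D=n^{11}$, let $B$ be a large power of $n$ fixed below, and set
$$X^y=(\mathbf x^y,\;DT_1,\dots,DT_K,\;B),$$
padded with zeros to dimension $d$. Its entries are integers of polynomial size.

To sample $P_k$, draw $y$ uniformly, set $k^y=k$, draw $k^{-y}$ uniformly from the other indices, and output $(X^y,y)$. All variables are drawn afresh for each example.

When $k$ is uniform, $(k^+,k^-)$ is independent of $y$. The reduction modulo $M$ has an effect with probability at most $n/M$. Otherwise $\|X^+-X^-\|_p=2\gamma$. So (1) holds.

**Step 4: realizability.** Write an input, without its padding, as $(\mathbf v,\xi)$ with $\mathbf v=(\mathbf z,\mathbf o_1,\dots,\mathbf o_K)$. Let $g_k(\mathbf v)=g(\mathbf o_k/D,\mathbf z)$.

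Take an example $((\mathbf v_0,B),y)$ of $P_k$ whose $k$-th table satisfies (5), and let $\|\mathbf v-\mathbf v_0\|_p\le2\Gamma$. Since $\Gamma\le n^2$ and $2^8W\le m$, perturbing the table changes the score by at most $(2n)^8\cdot2\Gamma/D=o(1)$. That table has type $(y,y)$, so (4) and (5) give $yg_k(\mathbf v)\ge2^{-18}$.

All these points $\mathbf v$ lie in a box of polynomial side, on which we approximate $g_k$ by a network. The function $g_k$ is a sum of polynomially many terms, each a multiple of a coordinate $o$ times eight sines and cosines. Replace $o$ by $\sin(\eta o)/\eta$, with $\eta$ a small enough inverse polynomial. By the product-to-sum formulas, each term becomes a combination of at most $2^9$ functions $\cos(\mathbf w\cdot\mathbf v+w_0)$. Piecewise linear interpolation approximates each of these to any inverse-polynomial accuracy with polynomially many ReLUs. After rounding the weights, we obtain a one-layer network $\tilde h_k$ with biases, of polynomial description length, that is within $2^{-19}$ of $g_k$ on the box.

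To remove the biases, replace each bias $w_0$ by $w_0\xi/B$, using a unit $(\xi)_+$ for the output bias. For $\xi>0$, the resulting network $h_k\in\mathscr H_{\rm NN}$ satisfies
$$h_k(\mathbf v,\xi)=\frac\xi B\,\tilde h_k\Big(\frac B\xi\mathbf v\Big).$$
If $B$ is a large enough power of $n$ and $(\mathbf v,\xi)$ is within $\Gamma$ of $(\mathbf v_0,B)$, then $\xi>0$ and $B\mathbf v/\xi$ is within $2\Gamma$ of $\mathbf v_0$. Therefore $\ell_\Gamma(h_k,X^y,y)=0$.

**Step 5: indistinguishability.** Fix $k$. Condition on $y$, $\mathbf x^y$ and $k^{-y}$, which leaves $\omega$ uniform. By (3),
$$\widehat F_J^\sigma(r)=\sigma^y\,\widehat e_J(r)+\sum_{|S|\ge4}\mu_S(J,r)\prod_{i\in S}\omega_{j_i}.\tag{6}$$
Here $\widehat e_J(r)$ is the coefficient of $\varphi_{J,r}$ in $e^y_{[8]}$, and $|\mu_S(J,r)|=O(Q^8)$. Neither depends on $\omega$.

Define $P_0$ as follows. Draw $y$, $\mathbf x^y$ and $k'\in[K]$ uniformly. Build the example from tables whose records have conditional mean $y\widehat e_J(r)/W$, with the sign reversed in table $k'$.

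We simulate a record of type $\sigma$ from noisy parities of $\omega$. Draw $S\subseteq[8]$ and $r$ uniformly.

- If $S=\emptyset$, draw $J$ uniformly and output a sign of mean $2^8\sigma^y\widehat e_J(r)/W$.
- If $1\le|S|\le3$, draw $J$ uniformly and output a uniform sign.
- If $|S|\ge4$, take a fresh $|S|$-parity of bias $\alpha^{|S|-2}$. Place its indices at the positions $S$ of $J$, and complete $J$ uniformly. Output its bit times an independent sign of mean $2^8\mu_S(J,r)/(\alpha^{|S|-2}W)$.

For large $C_1$, all these means lie in $[-1,1]$. They depend on $J$ only through $\mathbf x^y_J\bmod Q$, so a polynomial-size circuit can store them to within $2^{-n}$.

The pair $(J,r)$ is uniform and independent of $S$. By (6), the output is therefore a record of type $\sigma$. With null parities, it is instead a record of mean $\sigma^y\widehat e_J(r)/W$. Note that $\sigma^y=y$ for every table except table $k^{-y}$.

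Lemma 10, with $R=Km$, supplies all the parities needed. Up to total variation $o(1)$, this polynomial-size simulation maps noisy 3-parities to $P_k$, and null parities to $P_0$ conditioned on $k'\ne k$. The latter is within $1/K$ of $P_0$. By Assumption A, circuits of any fixed polynomial size have advantage $o(1)$ between $P_k$ and $P_0$. The bound is uniform in $k$ and in the circuit, since the worst pair can be hard-wired.

**Step 6: conclusion.** Condition each $P_k$ on (5) for table $k$, which moves it by at most $2^{-n}$. The resulting family is $(t,o(1))$-ambiguous for every polynomial $t$, and each member has $\mathcal R^*_{\Gamma,\mathscr H_{\rm NN}}=0$. Lemma 4 gives the last assertion of the theorem.

For the main assertion, let $t$ be a polynomial bounding the cost of the surrogate and the bit length of an example. Apply Lemma 9 to each $P_k$ with $\eta=d^{-C}/3$. Each distribution moves by $o(1)$, and hence so does every adversarial risk. The new family is $(t,\eta)$-ambiguous and has $\mathcal R^*_{\Gamma,\mathscr H_{\rm NN}}=o(1)$. Lemma 4 completes the proof. ∎

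### B.2 Proof of Theorem 6

Fix an integer $r\ge3$ with $3/(r+1)<\epsilon$. For $\lambda$ a power of two, set
$$q=\lambda^r,\qquad h=\Big\lfloor\frac q{2r\lambda}\Big\rfloor,\qquad n=q^{r+1},\qquad M=4qn,\qquad T=h^r-1-q.$$
Choose the largest $\lambda$ with $n+1\le d$. Then $d=O(n)$ and $T-q=\Omega(q^{r-1})$.

We use the code of Parvaresh and Vardy (2005), analyzed as in Guruswami et al. (2009). Identify $[n]$ with $\mathbb F_q\times\mathbb F_q^r$, and fix an irreducible $E\in\mathbb F_q[Y]$ of degree $\lambda$. View $v\in\{0,1\}^\lambda$ as a polynomial of degree less than $\lambda$, let $v_i=v^{h^i}\bmod E$, and define the set of $q$ indices
$$J(v)=\{(a,v_0(a),\dots,v_{r-1}(a)):a\in\mathbb F_q\}.$$

**Lemma 11.** *Given $D\subseteq[n]$ with $|D|<h^r$, one can compute in deterministic time $\mathrm{poly}(n)$ a list containing every $v$ with $|J(v)\cap D|\ge q/2$.*

*Proof.* By linear algebra, find a nonzero polynomial $R$ over $\mathbb F_q$ in $r$ variables, of degree less than $h$ in each, that vanishes on the last $r$ components of every element of $D$. For $v$ as in the statement, $R(v_0(Y),\dots,v_{r-1}(Y))$ has degree less than $rh\lambda\le q/2$ and at least $q/2$ roots, so it is zero. Thus $v$ is a root, in the field $\mathbb F_q[Y]/E$, of $R(Z,Z^h,\dots,Z^{h^{r-1}})$. This polynomial is nonzero and has degree less than $h^r\le n$. In characteristic two, Berlekamp's algorithm finds its roots in deterministic polynomial time. ∎

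The next lemma passes from circuits on integers to networks on real inputs. A similar use of shifts appears in Lu et al. (2021).

**Lemma 12.** *Let a circuit $A$ of size $t$ map integer vectors in $[-2^b,2^b]^N$ to $\{-1,0,1\}$. There is a ReLU network $f$ of description length $\mathrm{poly}(N,b,t)$ with the following property. If $\|\xi\|_\infty\le2^b-1$, $y\in\{\pm1\}$, and $A(\zeta)=y$ for every $\zeta$ with $\zeta_j\in\{\lfloor\xi_j\rfloor,\lceil\xi_j\rceil\}$, then $yf(\xi)\ge1$.*

*Proof.* Let $R=2N+1$. The function $\chi(u)=(Ru+1)_+-(Ru)_+$ equals $1$ for $u\ge0$ and $0$ for $u\le-1/R$. Suppose that $u\in[0,2^{b+1})$ has fractional part at most $1-1/R$. Then the updates $u\leftarrow u-2^l\chi(u-2^l)$, for $l=b,\dots,0$, produce exactly the bits of $\lfloor u\rfloor$.

For each $i\in\{0,\dots,R-1\}$, apply this to all the numbers $\xi_j+2^b+i/R$. Then simulate with ReLUs the gates that subtract $2^b$ and evaluate $A$, and clip the result to $[-1,1]$. Let $f$ be the sum of the $R$ results. Each coordinate violates the condition on the fractional part for at most one $i$. So at least $N+1$ results equal $y$, and the others lie in $[-1,1]$. ∎

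**Step 1: the program.** Draw $\mathbf x^+\in\{0,\dots,M-1\}^n$ and $v\in\{0,1\}^\lambda$ uniformly, and let $\mathbf x^-=\mathbf x^++4\cdot\mathbf 1_{J(v)}\bmod M$. For $\zeta\in\mathbb Z_M^n$, define
$$D^y(\zeta)=\{j:\zeta_j-x_j^y\notin\{-1,0,1\}\bmod M\}.$$
Let $\pi(\zeta)=+1$ if $|D^+(\zeta)\cap J(v)|<q/2$, and $\pi(\zeta)=-1$ otherwise. The sets $D^+(\zeta)$ and $D^-(\zeta)$ agree outside $J(v)$ and together cover $J(v)$. Hence, for either sign $y$,
$$\big||D^+(\zeta)|-|D^-(\zeta)|\big|\le q,\qquad\pi(\zeta)=-y\implies|D^y(\zeta)\cap J(v)|\ge q/2.\tag{7}$$
Given distinct keys $k^+,k^-\in\{0,1\}^\lambda$, define the program
$$\Pi(k,\zeta)=\mathbb 1_{|D^{\pi(\zeta)}(\zeta)|\le T}\cdot\begin{cases}+1&\text{if }k=k^+,\\-1&\text{if }k=k^-,\\\pi(\zeta)&\text{otherwise.}\end{cases}$$
All programs below are padded to a common polynomial size before obfuscation.

**Step 2: the distributions.** If $p\le2$, let $H$ be the $n\times n$ identity matrix and $\nu=1$. If $p>2$, let $H$ be the Walsh–Hadamard matrix with entries $\pm1$ and $\nu=n^{1/p}$. In both cases the columns of $H$ have $\ell_p$ norm $\nu$, and every $\delta\in\mathbb R^n$ satisfies
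$$\#\{j:|(H^{-1}\delta)_j|\ge1\}\le(\|\delta\|_p/\nu)^{1/\kappa}.\tag{8}$$
This is immediate for $p\le2$. For $p>2$, it follows from $\|H^{-1}\delta\|_2^2=\|\delta\|_2^2/n\le(\|\delta\|_p/\nu)^2$.

Set $\gamma=2q\nu$ and $\Gamma=\nu(T-q)^\kappa$. Then
$$\Gamma/\gamma=\Omega\big(q^{\kappa(r-1)-1}\big)=\Omega\big(n^{\kappa-3/(r+1)}\big),$$
which exceeds $d^{\kappa-\epsilon}$ for large $d$.

Let $I$ be the integer whose binary expansion encodes $\mathcal O(\Pi)$, and let $B=\lceil2\Gamma\rceil+3$. Set $X^y=(H\mathbf x^y,BI)$, padded with zeros. For each key $k$, sample $P_k$ by drawing $y$ uniformly, setting $k^y=k$, drawing $k^{-y}$ uniformly from the other keys, and outputting $(X^y,y)$.

When $k$ is uniform, $(X^+,X^-)$ is independent of $y$. The reduction modulo $M$ has an effect with probability at most $4q/M=1/n$. Otherwise $\|X^+-X^-\|_p\le4q\nu=2\gamma$. So (1) holds.

**Step 3: realizability.** On an integer input $(\zeta,o)$, let the circuit $A_k$ round $o/B$ to the nearest integer, read it as a program, and evaluate that program at $(k,\zeta\bmod M)$. Let $h_k(\mathbf z,o)$ be the network of Lemma 12 for $A_k$, applied to $(H^{-1}\mathbf z,o)$.

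Suppose that $(\mathbf z,o)$ is within $\Gamma$ of an example $X^y$ of $P_k$. Every rounding of $o$ recovers $I$. By (8), every rounding $\zeta$ of $H^{-1}\mathbf z$ has $|D^y(\zeta)|\le T-q$. By (7), both sets $D^\pm(\zeta)$ then have size at most $T$. Since $k=k^y$, we get $\Pi(k,\zeta)=y$. Hence $\mathcal R_\Gamma(h_k)=0$ under $P_k$.

**Step 4: indistinguishability.** Condition on $y$, $\mathbf x^y$ and the two keys, which leaves $v$ uniform. Define
$$\Pi_0(k,\zeta)=\mathbb 1_{|D^y(\zeta)|\le T}\cdot\begin{cases}-y&\text{if }k=k^{-y},\\y&\text{otherwise.}\end{cases}$$
This program involves neither $v$ nor $k^y$. Let $P_0$ be the law of the example built from $\mathcal O(\Pi_0)$, with $y$, $\mathbf x^y$ and $k^{-y}$ uniform.

We connect $\Pi$ to $\Pi_0$ through a pseudorandom trigger, in the manner of Sahai and Waters (2014). For $w\in\{0,1\}^{2\lambda}$, the program $\Pi'_w$ stores $y$, $\mathbf x^y$, the two keys and $w$. On input $(k,\zeta)$, it proceeds as follows.

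1. If $|D^y(\zeta)|>T+q$, output $0$.
2. Otherwise, apply Lemma 11 to $D^y(\zeta)$. If the list contains $v'\in\{0,1\}^\lambda$ with $G(v')=w$, evaluate $\Pi$ using $v'$ and $\mathbf x^{-y}=\mathbf x^y+4y\mathbf 1_{J(v')}\bmod M$.
3. If there is no such $v'$, output $\Pi_0(k,\zeta)$.

For $w=G(v)$, this program is equivalent to $\Pi$. In case 1, both sets $D^\pm(\zeta)$ have size greater than $T$, so $\Pi$ outputs $0$. In case 2, injectivity gives $v'=v$. In case 3, $v$ is not in the list, so (7) gives $\pi(\zeta)=y$, and then $\Pi$ agrees with $\Pi_0$.

For uniform $w$, the string $w$ is outside the image of $G$ with probability $1-2^{-\lambda}$. In that event $\Pi'_w$ is equivalent to $\Pi_0$. Therefore
$$\mathcal O(\Pi)\approx\mathcal O(\Pi'_{G(v)})\approx\mathcal O(\Pi'_w)\approx\mathcal O(\Pi_0),$$
where $\approx$ denotes negligible advantage, even given the variables we conditioned on. The outer steps use the security of $\mathcal O$, and the middle step uses that of $G$. Dropping the constraint $k^{-y}\ne k^y$ costs a further $2^{-\lambda}$.

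Since $\lambda=d^{\Omega(1)}$, the family is $(t,d^{-C}/3)$-ambiguous for every polynomial $t$ and all large $d$. Lemma 4 completes the proof. ∎

### B.3 Proof of Theorem 7

Let $\Delta\in(\gamma/(2d),\gamma/d]$ be a power of two. Let $[\mathbf x]$ be a nearest point of $\Delta\mathbb Z^d$, so that $\|\mathbf x-[\mathbf x]\|_p\le\gamma/2$. Set $A=\lceil\Gamma/(2\Delta d^{1/p})\rceil$. Let the noise be $\delta=\Delta\cdot(j_1,\dots,j_d)$, where the integers $j_i$ are independent with probabilities proportional to $(A-|j|)_+^2$. Then $\|\delta\|_p\le\Gamma/2$ always.

Let $\psi$ be the square root of the probability mass function of $j_1$. Since $\sum_j(A-|j|)_+^2=A(2A^2+1)/3$, we have $\|\psi-\psi(\cdot-1)\|_2^2\le3/A^2$. The triangle inequality gives $\|\psi-\psi(\cdot-l)\|_2^2\le3l^2/A^2$ for every integer $l$.

Squared Hellinger distance is subadditive over products, and total variation is at most the $\ell_2$ distance between the square roots of the mass functions. So for $\mathbf v\in\Delta\mathbb Z^d$ with $\|\mathbf v\|_p\le2\gamma$,
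$$\mathrm{TV}(\delta,\delta+\mathbf v)\le\frac{\sqrt3\,\|\mathbf v\|_2}{A\Delta}\le\frac{\sqrt3\cdot2\gamma d^{\kappa-1/p}\cdot2d^{1/p}}{\Gamma}<\frac18.\tag{9}$$

By Hoeffding's inequality and a union bound, there are noise vectors $\delta_1,\dots,\delta_N$, with $N=O(s+d(b+\log d))$ a power of two, such that
$$\Big|\frac1N\sum_i\operatorname{sgn}h(\mathbf z+\delta_i)-\mathbb E\operatorname{sgn}h(\mathbf z+\delta)\Big|\le\frac18$$
for all $h\in\mathscr H$ and all grid points with $\|\mathbf z\|_\infty\le2^{b+2}$. Define
$$f_h(\mathbf x)=\frac1N\sum_i\operatorname{sgn}h([\mathbf x]+\delta_i).$$
Both $f_h$ and $L$ are computed with $N$ evaluations of $h$, so the surrogate is efficient.

Let $\mathbf x\in\mathscr X$ and $\|\mathbf x'-\mathbf x\|_p\le\gamma$. Then $\|[\mathbf x']-[\mathbf x]\|_p\le2\gamma$, and (9) gives $|f_h(\mathbf x')-f_h(\mathbf x)|\le\frac14+\frac14=\frac12$. If $L(h,\mathbf x,y)<1$, then $yf_h(\mathbf x)>\frac12$, and so $\ell_\gamma(f_h,\mathbf x,y)=0$.

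On the other hand, every point $[\mathbf x]+\delta_i$ is within $\Gamma$ of $\mathbf x$. If $\ell_\Gamma(h,\mathbf x,y)=0$, then $yf_h(\mathbf x)=1$, and so $L(h,\mathbf x,y)=0$. We have shown that
$$\ell_\gamma(f_h,\mathbf x,y)\le L(h,\mathbf x,y)\le\ell_\Gamma(h,\mathbf x,y).$$
Taking expectations gives $\mathcal R_\gamma(f_h)\le\mathcal R_L(h)$ and $\mathcal R_L^*\le\mathcal R^*_{\Gamma,\mathscr H}$, which proves the theorem. ∎
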